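# Broyden's Method in Hilbert Space under a Two-Norm Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method is studied for operator equations which need not be Fréchet differentiable, or even defined on an open set, in the Hilbert space whose inner product enters the update. We assume instead a remainder estimate involving a second, stronger norm and a stability condition in that norm. If the relative error of the initial operator is compact and of norm less than one, the method converges Q-superlinearly in the Hilbert norm from all starting points close to the root in the stronger norm. Under further assumptions we obtain rates in the stronger norm, and examples show that the thresholds in these assumptions are sharp.

*Key words:* Broyden's method, superlinear convergence, two-norm discrepancy, superposition operators.

## 1. Introduction

This paper is concerned with the local convergence of Broyden's method for an equation $Fx=0$ when $F$ is smooth only in a norm stronger than that of the inner product used by the method. In optimal control this situation is called the two-norm discrepancy [14]. It is typical of equations which contain the unknown function pointwise and nonlinearly.

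Broyden's method [2] takes steps $x_{k+1}=x_k-B_k^{-1}Fx_k$ and corrects $B_k$ by an operator of rank one after each step. Its local superlinear convergence in $\mathbb R^n$ is due to Broyden, Dennis and Moré [3]; explicit rates are given in [11]. For Hilbert spaces $X,Y$ and a map $F:X\to Y$ with a Lipschitz continuous derivative that is invertible at the root $\hat x$, Sachs [13, Theorem 3.5] proved local convergence with

$$\lim_{k\to\infty}\frac{|x_{k+1}-\hat x|}{|x_k-\hat x|}=0, \tag{1.1}$$

provided that $B_1-F'_{\hat x}$ is a small Hilbert–Schmidt operator. Here $|\cdot|$ is the norm of $X$. Griewank [5] showed that compactness of the initial error suffices, relaxed the smoothness required away from the root, and related the rate to the singular values of this error. Another proof for compact errors is due to Kelley and Sachs [10].

These theorems require $F$ to be Fréchet differentiable at $\hat x$ in the Hilbert norm. In $L_2(0,1)$ this excludes the simplest nonlinear maps. The operator $x\mapsto x+x^2$ maps no ball of $L_2$ into $L_2$. The operator $x\mapsto\sin x$ has the roots $\pi 1_M$, $M\subset(0,1)$, which accumulate at $0$, so no convergence theorem for an $L_2$-neighborhood can hold. Both maps are analytic on $L_\infty$. However, the convergence theory rests on orthogonal projections, and these are not uniformly bounded in $L_\infty$.

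The closest earlier work is that of Hwang and Kelley [7]. They prove Q-superlinear convergence in the norm of a Banach space contained in a Hilbert space. Their theory rests on smoothing properties of the error in the approximate derivative, such as integral operators with continuous kernels possess. The multiplication operators which arise above are not smoothing. Mannel and Rund [12] obtain convergence in stronger norms for a hybrid method applied to control problems posed in Hilbert space. Kelley and Sachs [9] treat multiplication operators by a different, pointwise update.

We prove (1.1) for the unmodified method without differentiability in $X$ and without smoothing. Let $F$ be given only on a ball about $\hat x$ in a stronger norm $\|\cdot\|$, and let $A\in B(X,Y)$ be invertible. In their simplest form our assumptions are

$$|A^{-1}F(\hat x+z)-z|\le L\|z\|\,|z|, \tag{1.2}$$

$$\|z-B_1^{-1}F(\hat x+z)\|\le\gamma\|z\|+\Gamma|z|,\qquad \gamma<1, \tag{1.3}$$

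with arbitrary $L$ and $\Gamma$. Theorem 3.1 states that (1.1) holds if $A^{-1}B_1-I$ is compact on $X$ with norm less than one and $\|x_1-\hat x\|$ is small. When the two norms coincide, (1.3) is automatic, and we recover the theorem of Sachs and its extension to compact errors.

Two further results concern the stronger norm. Suppose that this norm is complete and that the map on the left of (1.3) is differentiable in it at $0$. Then (1.3) can be replaced by the condition that the derivative has essential spectral radius less than one, and this radius bounds the R-factor (Corollary 3.5). Second, suppose that the initial error is compact from $X$ into the stronger space and that the remainder is quadratic there. Then the convergence is Q-superlinear in the stronger norm, provided that the data have twice as much regularity in the sense of interpolation (Theorem 3.6). The nonlinearity need not be smoothing for this.

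The Hilbert norm estimates that we use go back to [5, 13]. The new step is Lemma 2.2. It compares Broyden's method with the chord method in an arbitrary norm, and the cost of the comparison is the ratio of consecutive step lengths in the Hilbert norm. Section 2 derives linear convergence from this lemma, and Section 3 contains the superlinear rates. Section 4 shows that the exponent of $|z|$ in (1.2), the bound on the R-factor and the regularity threshold cannot be improved. The last section treats integral equations and control problems.

## 2. Linear rate of convergence

All spaces are real. Let $X,Y$ be Hilbert spaces. We write $|\cdot|$ for the norms of $X$ and $B(X,X)$, and $(y\otimes v)x=\langle v,x\rangle y$. Let $V\subset X$ be a linear subspace with a norm $\|\cdot\|\ge|\cdot|$, and let

$$U=\{z\in V:\|z\|\le r\},\qquad F:\hat x+U\to Y .$$

Let $A,B_1\in B(X,Y)$ have bounded inverses. Broyden's method is

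$$x_{k+1}=x_k-B_k^{-1}Fx_k,\qquad B_{k+1}=B_k+\frac{Fx_{k+1}\otimes p_k}{|p_k|^2},\qquad p_k=x_{k+1}-x_k. \tag{2.1}$$

It is *well defined* if the iterates stay in $\hat x+U$ and the $B_k$ are invertible. It stops when a root is reached. In that case our estimates refer to the steps performed, and assertions about limits are regarded as true.

We introduce the remainder and the chord map,

$$R(z)=A^{-1}F(\hat x+z)-z,\qquad \Phi(z)=z-B_1^{-1}F(\hat x+z),$$

and make the following assumptions.

**(A)** There is a nondecreasing $\omega:[0,r]\to[0,\frac12]$ with $\int_0^r\omega(t)^2\,dt/t<\infty$ such that $|R(z)|\le\omega(\|z\|)\,|z|$ for all $z\in U$.

**(B)** $\Phi(U)\subset V$, and there are $\gamma\in[0,1)$ and $\Gamma\ge0$ such that $\|\Phi(z)\|\le\gamma\|z\|+\Gamma|z|$ for all $z\in U$.

The integral condition implies $\omega(t)\to0$ as $t\to0$, so the bound $\frac12$ can be arranged by reducing $r$. By (A), $\hat x$ is the only root in $\hat x+U$. A square-Dini condition of this kind is used for the BFGS method in [1]. For linear operators, inequalities like (B) are known under the names of Doeblin–Fortet and Lasota–Yorke; see [6].

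Throughout we use the notation

$$z_k=x_k-\hat x,\qquad h_k=|p_k|,\qquad e_k=p_k/h_k,\qquad \rho_k=h_{k+1}/h_k,\qquad Q_k=I-e_k\otimes e_k,$$

$$E_k=A^{-1}B_k-I,\qquad u_k=E_ke_k,\qquad d_k=\big(R(z_{k+1})-R(z_k)\big)/h_k .$$

Let $s_j(E)=\inf\{|E-N|:\operatorname{rank}N<j\}$ be the approximation numbers of $E$. For compact $E$ they are the singular values. We fix numbers $1>\delta\ge\sigma_1\ge\sigma_2\ge\cdots$ with $\sigma_j\ge s_j(E_1)$ and put

$$\beta=\frac1{1-\delta},\qquad \sigma_\infty=\lim_{j\to\infty}\sigma_j,\qquad \alpha_n=\beta\Big(\frac1n\sum_{j=1}^n\sigma_j^2\Big)^{1/2}+\frac{2\beta}{\sqrt n}.$$

Then $\alpha_n\to\beta\sigma_\infty$.

The first lemma collects the estimates in $X$. Identity (2.4) is taken from [13, Remark 3.6], and the use of singular values follows [5].

**Lemma 2.1.** *Let (A) hold.*

(i) *If $z_k\in U\setminus\{0\}$ and $|E_k|\le\delta$, then $B_k$ is invertible and*

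$$z_{k+1}=-h_ku_k-R(z_k), \tag{2.2}$$

$$|z_k|\le4h_k,\qquad |z_{k+1}|\le5h_k,\qquad h_k\le2\beta|z_k|. \tag{2.3}$$

(ii) *If $z_1,\dots,z_{n+1}\in U\setminus\{0\}$ and $\sum_{k=1}^n|d_k|^2\le\delta^2-\sigma_1^2$, then $|E_k|\le\delta$ for $k\le n+1$, and*

$$E_{n+1}E_{n+1}^*+\sum_{k=1}^nu_k\otimes u_k=E_1E_1^*+\sum_{k=1}^nd_k\otimes d_k, \tag{2.4}$$

$$\rho_k\le\beta(|u_k|+|d_k|)\quad(k\le n),\qquad \frac1n\sum_{k=1}^n\rho_k\le\alpha_n. \tag{2.5}$$

**Proof.** The step satisfies $(I+E_k)p_k=-z_k-R(z_k)$, which is (2.2). The right side has norm between $\frac12|z_k|$ and $\frac32|z_k|$. Since $|I+E_k|\le2$ and $|(I+E_k)^{-1}|\le\beta$, we obtain (2.3).

For (ii), note that (2.2) holds for every step that is performed. It gives $A^{-1}Fx_{k+1}=h_k(d_k-u_k)$, and therefore

$$E_{k+1}=E_kQ_k+d_k\otimes e_k. \tag{2.6}$$

As $Q_k$ is an orthogonal projection with $Q_ke_k=0$,

$$E_{k+1}E_{k+1}^*=E_kE_k^*-u_k\otimes u_k+d_k\otimes d_k .$$

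Summation yields (2.4) and $|E_k|\le\delta$ for $k\le n+1$. Hence $h_{k+1}\le\beta|A^{-1}Fx_{k+1}|$, which gives the first part of (2.5).

Let $P$ be the orthogonal projection onto the span of $u_1,\dots,u_n$. The operator $PE_1$ has rank at most $n$, and $s_j(PE_1)\le\sigma_j$. Multiplying (2.4) by $P$ on both sides and taking traces, we find

$$\sum_{k=1}^n|u_k|^2\le\sum_{j=1}^n\sigma_j^2+1 .$$

The second part of (2.5) follows from the Cauchy–Schwarz inequality. ∎

The next lemma transfers this information to any other norm. Its proof does not estimate $B_k$ or $B_k^{-1}$ in that norm.

**Lemma 2.2.** *Let (A) hold. Let $W\subset X$ be a subspace with a norm $\|\cdot\|_W$ such that $z_1\in W$ and $\Phi(U\cap W)\subset W$. Suppose that $z_k\in U\setminus\{0\}$ and $|E_k|\le\delta$ for $k\le n$. Then $z_1,\dots,z_{n+1}\in W$. Given $\gamma',\Gamma'\ge0$, put $g_k=z_k-\Phi(z_k)$ and*

$$t_k=4\Gamma'h_k+\sum_{j<k}\frac{h_k}{h_j}\|g_{j+1}\|_W,\qquad M_k=\gamma'\|z_k\|_W+t_k\qquad(k\le n).$$

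*Call an index $k\le n$ stable if $\|\Phi(z_k)\|_W\le\gamma'\|z_k\|_W+\Gamma'|z_k|$. If $k$ is stable, then*

$$\|z_{k+1}\|_W\le M_k. \tag{2.7}$$

*If both $k$ and $k+1$ are stable, then*

$$M_{k+1}\le\big(\gamma'+(4+\gamma')\rho_k\big)M_k. \tag{2.8}$$

**Proof.** Since $g_k=B_1^{-1}Fx_k$, the update formula gives

$$B_1^{-1}B_k=I+\sum_{j<k}h_j^{-2}\,g_{j+1}\otimes p_j .$$

Thus the equation $B_kp_k=-Fx_k$ reads

$$z_{k+1}=\Phi(z_k)-\sum_{j<k}c_{jk}\,g_{j+1},\qquad c_{jk}=\frac{\langle p_j,p_k\rangle}{h_j^2},\qquad |c_{jk}|\le\frac{h_k}{h_j}. \tag{2.9}$$

By induction $z_{k+1}\in W$. If $k$ is stable, (2.9) and $|z_k|\le4h_k$ imply (2.7). If $k+1$ is stable as well, then (2.3) and $4\Gamma'h_k\le M_k$ give

$$\|g_{k+1}\|_W\le(1+\gamma')\|z_{k+1}\|_W+5\Gamma'h_k\le(3+\gamma')M_k .$$

By the definition of $t_k$,

$$t_{k+1}=\rho_k\big(t_k+\|g_{k+1}\|_W\big)\le(4+\gamma')\rho_kM_k .$$

Adding $\gamma'\|z_{k+1}\|_W\le\gamma'M_k$ proves (2.8). ∎

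The two lemmas now supply each other's hypotheses. Decay in $V$ makes the $d_k$ small in $X$. This bounds the mean of the $\rho_k$, which in turn gives decay in $V$.

**Theorem 2.3.** *Let (A) and (B) hold, let $\sigma_1<\delta$, and let*

$$\gamma+5\beta\sigma_\infty<\kappa<1. \tag{2.10}$$

*There are $\varepsilon,C>0$, depending only on $r,\omega,\gamma,\Gamma,\delta,\kappa$ and $\{\sigma_j\}$, with the following property. If $z_1\in V$ and $\|z_1\|\le\varepsilon$, then (2.1) is well defined, and*

$$\|z_k\|\le C\kappa^k\|z_1\|,\qquad |E_k|\le\delta,\qquad \sum_k|d_k|^2\le\delta^2-\sigma_1^2. \tag{2.11}$$

*Moreover, for $n\ge1$,*

$$|z_{n+1}|\le8\beta\,\alpha_n^n\,|z_1|,\qquad \|z_{n+2}\|\le(1+8\beta\Gamma)(\gamma+5\alpha_n)^n\|z_1\|. \tag{2.12}$$

**Proof.** By (2.10) there is $C_0\ge1$ with $(\gamma+5\alpha_n)^n\le C_0\kappa^n$ for all $n\ge1$. Put $C=C_0(1+8\beta\Gamma)\kappa^{-2}$. Choose $\varepsilon\le r/C$ so small that

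$$81\sum_{k=1}^\infty\omega(C\varepsilon\kappa^k)^2\le\frac{81}{\log(1/\kappa)}\int_0^{C\varepsilon}\frac{\omega(t)^2}{t}\,dt\le\delta^2-\sigma_1^2. \tag{2.13}$$

The first inequality holds because $\omega$ is monotone.

Suppose that $x_1,\dots,x_n$ have been generated and differ from $\hat x$, that $\|z_k\|\le C\kappa^k\|z_1\|$ for $k\le n$, and that $|E_k|\le\delta$ for $k<n$. These bounds are true for $n=1$. By (A) and (2.3),

$$|d_k|\le9\,\omega(C\varepsilon\kappa^k)\qquad(k<n).$$

In view of (2.13), Lemma 2.1 shows that $|E_n|\le\delta$, so $x_{n+1}$ is defined.

We apply Lemma 2.2 with $W=V$, $\gamma'=\gamma$ and $\Gamma'=\Gamma$. All indices $k\le n$ are stable, and $M_1\le(1+8\beta\Gamma)\|z_1\|$ by (2.3). The inequality of the arithmetic and geometric means and (2.5) give

$$\|z_{n+1}\|\le M_1\prod_{k<n}(\gamma+5\rho_k)\le M_1(\gamma+5\alpha_{n-1})^{n-1}\le C\kappa^{n+1}\|z_1\|,$$

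where for $n=1$ the factors after $M_1$ are read as $1$. In particular $z_{n+1}\in U$.

This completes the induction and proves (2.11) and the second part of (2.12). The first part follows from $|z_{n+1}|\le4h_1\rho_1\cdots\rho_n$, (2.3) and (2.5). ∎

**Remark 2.4.** The constants do not involve any bound of $\|\cdot\|$ in terms of $|\cdot|$, so the theorem is informative in finite dimensions too. Take $\mathbb R^n$ with $|z|^2=n^{-1}\sum_i z(i)^2$ and the maximum norm, and let $(Fx)(i)=x(i)+x(i)^2$ and $B_1=I$. There is a second root at distance $n^{-1/2}$ from $0$, so no ball of convergence in $|\cdot|$ has a larger radius. Theorem 2.3 gives a ball in the maximum norm, and rates (2.12), which are independent of $n$.

## 3. Superlinear rate of convergence

For a compact initial error, condition (2.10) imposes nothing beyond $\gamma<1$. This leads to the main result.

**Theorem 3.1.** *Let (A) and (B) hold, and let $E_1=A^{-1}B_1-I$ be compact on $X$ with $|E_1|<1$. Then there is $\varepsilon>0$ such that, for every $x_1\in\hat x+V$ with $\|x_1-\hat x\|\le\varepsilon$, the iteration (2.1) is well defined, $\|x_k-\hat x\|\to0$, and*

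$$\lim_{k\to\infty}\frac{|x_{k+1}-\hat x|}{|x_k-\hat x|}=0,\qquad \lim_{k\to\infty}\rho_k=0 .$$

*Every $\varepsilon$ furnished by Theorem 2.3 has this property.*

**Proof.** The choice $\sigma_j=s_j(E_1)$, $\delta\in(|E_1|,1)$, $\kappa\in(\gamma,1)$ satisfies the hypotheses of Theorem 2.3, because $\sigma_\infty=0$. Take this or any other admissible choice. By (2.11) the operator

$$G=E_1E_1^*+\sum_{k=1}^\infty d_k\otimes d_k$$

is compact. From (2.4) we obtain

$$\sum_{k=1}^\infty\langle l,u_k\rangle^2\le\langle Gl,l\rangle\qquad\text{for all }l\in X .$$

Thus $u_k\to0$ weakly, and so $|Gu_k|\to0$. The choice $l=u_k$ gives $|u_k|^4\le\langle Gu_k,u_k\rangle\to0$. Now (2.5) shows that $\rho_k\to0$, and (2.2), (2.3) yield

$$|z_{k+1}|/|z_k|\le2\beta|u_k|+\omega(\|z_k\|)\to0 .\qquad∎$$

**Remark 3.2.** Assumption (A) implies

$$|\Phi(z)|\le\big(1+\tfrac32|B_1^{-1}A|\big)|z|. \tag{3.1}$$

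For $V=X$, therefore, (B) holds with $\gamma=0$. A Lipschitz continuous derivative gives (A) with $A=F'_{\hat x}$ and $\omega(t)=Lt$. Hence Theorem 3.1 contains [13, Theorem 3.5].

We turn to rates in other norms. In the next theorem $\gamma'$ may exceed one, and $\|z_1\|_W$ need not be small.

**Theorem 3.3.** *Let $\{x_k\}$ be as in Theorem 3.1, with $\varepsilon$ from Theorem 2.3. Let $W\subset X$ be a normed subspace with $z_1\in W$ and $\Phi(U\cap W)\subset W$. Suppose that, for some $\gamma',\Gamma'\ge0$,*

$$\|\Phi(z)\|_W\le\gamma'\|z\|_W+\Gamma'|z|\qquad\text{for all }z\in U\cap W\text{ with }\|z\|\text{ sufficiently small}. \tag{3.2}$$

*Then $\limsup_{k}\|z_k\|_W^{1/k}\le\gamma'$.*

**Proof.** Since $\|z_k\|\to0$, all large indices are stable in the sense of Lemma 2.2. The assertion follows from (2.7), (2.8) and $\rho_k\to0$. ∎

If $\Phi$ is differentiable in $V$, then (B) and (3.2) can be read off from its derivative. Let $r_e(T)$ denote the essential spectral radius of a bounded operator $T$ on a Banach space, complexified if necessary. We use the standard fact that, for each $t>r_e(T)$, the spectrum of $T$ in $\{|\lambda|\ge t\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity [8, Chapter IV]. The connection between $r_e$ and inequalities like (3.2) is well known for linear maps [6].

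**Lemma 3.4.** *Let (A) hold, let $V$ be complete, and let $\Phi:U\to V$ be Fréchet differentiable at $0$ in the norm $\|\cdot\|$, with derivative $T$. For every $\gamma'>r_e(T)$ there is an equivalent norm $\|\cdot\|_W\ge|\cdot|$ on $W=V$ for which (3.2) holds.*

**Proof.** Fix $t\in(r_e(T),\gamma')$. Let $I-P$ be the spectral projection belonging to the spectrum of $T$ in $\{|\lambda|\ge t\}$. It is real and has finite rank, and $TP$ has spectral radius less than $t$. Hence

$$N(z)=\sup_{n\ge0}t^{-n}\|T^nPz\|$$

is a continuous seminorm with $N(z)\ge\|Pz\|$ and $N(Tz)\le tN(z)$.

Put $\|z\|_W=N(z)+|z|$. On the finite-dimensional range of $I-P$ the norms $|\cdot|$ and $\|\cdot\|$ are equivalent, so $\|z-Pz\|\le c(|z|+\|Pz\|)$. Thus $\|\cdot\|_W$ is equivalent to $\|\cdot\|$. Finally,

$$\|\Phi(z)\|_W\le tN(z)+N(\Phi(z)-Tz)+|\Phi(z)| .$$

The second term is $o(\|z\|_W)$, and the third is bounded by (3.1). ∎

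**Corollary 3.5.** *Let the hypotheses of Lemma 3.4 hold with $r_e(T)<1$, and let $E_1$ be compact on $X$ with $|E_1|<1$. If $\|x_1-\hat x\|$ is sufficiently small, then (2.1) is well defined, (1.1) holds, and*

$$\limsup_{k\to\infty}\|x_k-\hat x\|^{1/k}\le r_e(T).$$

*In particular, the convergence in $V$ is R-superlinear if some power of $T$ is compact on $V$.*

**Proof.** Lemma 3.4 with $\gamma'<1$ gives (B) for an equivalent norm on a smaller ball. Assumption (A) persists after rescaling the argument of $\omega$, so Theorem 3.1 applies. Now use Theorem 3.3 and Lemma 3.4 for every $\gamma'>r_e(T)$. ∎

By (A), the operator $T$ is the restriction of $I-B_1^{-1}A$ to $V$.

A Q-superlinear rate in $V$ is more delicate. As in [7], we assume that the initial error is smoothing. For the nonlinear part, additional regularity takes the place of smoothing. The weak convergence argument at the end of the proof is of the kind used in [7, 10].

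**Theorem 3.6.** *Let the hypotheses of Theorem 3.3 hold with $W\subset V$. Suppose that $E_1$ maps $X$ compactly into $V$, that $R(U)\subset V$, and that*

$$\|R(z)\|\le L\|z\|^2\quad(z\in U),\qquad \|z\|\le c\,|z|^\theta\|z\|_W^{1-\theta}\quad(z\in W).$$

*Assume that either $\frac12<\theta\le1$, or $\theta=\frac12$ and $\gamma'<1$. Then*

$$\frac{\|x_{k+1}-\hat x\|}{\|x_k-\hat x\|}\le\frac{\|x_{k+1}-\hat x\|}{|x_k-\hat x|}\to0 .$$

**Proof.** Put $a_k=\|R(z_k)\|/|z_k|$. Then

$$a_k\le Lc^2\,|z_k|^{2\theta-1}\|z_k\|_W^{2-2\theta}.$$

By Theorems 3.1 and 3.3, $|z_k|^{1/k}\to0$ and $\limsup\|z_k\|_W^{1/k}\le\gamma'$. In both cases it follows that $\limsup a_k^{1/k}<1$. Since $\|d_k\|\le4a_k+5a_{k+1}$ by (2.3), we have $\sum_k\|d_k\|<\infty$.

Let $w_{jk}=Q_j\cdots Q_{k-1}e_k$ for $j<k$, and $w_{kk}=e_k$. Repeated use of (2.6) gives

$$u_k=E_1w_{1k}+\sum_{j<k}\langle e_j,w_{j+1,k}\rangle\,d_j. \tag{3.3}$$

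Fix $j$ and $l\in X$, and put $l_k=Q_{k-1}\cdots Q_jl$. The numbers $|l_k|$ are nonincreasing, and

$$\langle l,w_{jk}\rangle^2=\langle l_k,e_k\rangle^2=|l_k|^2-|l_{k+1}|^2\to0 .$$

Thus $w_{jk}\to0$ weakly as $k\to\infty$, while $|w_{jk}|\le1$. The first term of (3.3) tends to zero in $V$ by compactness, and the sum does so by dominated convergence. Finally, (2.2) and (2.3) give $\|z_{k+1}\|/|z_k|\le2\beta\|u_k\|+a_k\to0$. ∎

**Remark 3.7.** Interpolation with exponent $\frac12$ also provides (A). Suppose that $|R(z)|\le L\|z\|_*^2$ for some norm with $\|z\|_*^2\le c|z|\,\|z\|$. Then (A) holds with $\omega(t)=Lct$. For instance, if $X=L_2(\mathbb R^d)$ and $V=H^{2s}$, the ordinary Taylor estimate for $R$ in $H^s$ is sufficient.

## 4. Counterexamples

In this section $X=Y$, $\hat x=0$ and $B_1=I$. We first show that the factor $|z|$ in (A) cannot be replaced by $\|z\|^\eta|z|^{1-\eta}$ for any $\eta\in(0,1]$. In particular, smoothness in $V$ alone does not suffice, even if $B_1$ is the exact derivative.

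**Example 4.1.** Let $X=\ell_2$ with orthonormal basis $v_0,v_1,\dots$. For $s\ge1$ let $V$ be the space with norm $\|z\|^2=z(0)^2+\sum_{i\ge1}i^{2s}z(i)^2$. Put

$$Fz=z+q(z)v_0,\qquad q(z)=\sum_{i\ge1}i^2z(i)^2,\qquad A=I .$$

Then $F$ is a continuous polynomial on $V$, $E_1=0$, and (B) holds with $r=\gamma=\frac12$. By Hölder's inequality,

$$|R(z)|\le\|z\|^{2/s}|z|^{2-2/s}.$$

For $s=2$ this is (A), and Theorem 3.1 applies.

For $s<2$ the points $x_1=i^{-2}(2v_i-6v_0)$ tend to zero in $V$ as $i\to\infty$. For these points,

$$p_1=2i^{-2}(v_0-v_i),\qquad Fx_2=x_2=-4i^{-2}v_0,\qquad \langle p_1,Fx_2\rangle=-|p_1|^2 .$$

Hence $B_2^*p_1=0$, and the equation $B_2p=-Fx_2$ has no solution. The method breaks down from starting points arbitrarily close to the root.

The second example shows that the R-factor in Corollary 3.5 is attained, and that convergence in $V$ can fail for every value of $r_e(T)$ greater than one.

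**Example 4.2.** Let $\gamma>0$. Choose weights $\lambda_j\ge1$ such that the numbers $\gamma\lambda_j/\lambda_{j+1}$ are at most $\frac14$ and tend to zero. Let $X=\ell_2$ with basis $v_1,v_2,\dots$, and let

$$\|z\|^2=\sum_j\lambda_j^2z(j)^2,\qquad Tv_j=\gamma\frac{\lambda_j}{\lambda_{j+1}}v_{j+1},\qquad F=A=I-T .$$

Then $R=0$, $\Phi=T$, and $E_1$ is compact on $X$ with $|E_1|\le\frac13$. On $V$ the operator $T$ is $\gamma$ times the unilateral shift, so $r_e(T)=\gamma$.

Lemma 2.1 and Theorem 3.1, applied with both norms equal to $|\cdot|$, show that $\rho_k\le\frac12$ and $\rho_k\to0$. Let $x_1$ be a nonzero multiple of $v_1$. By (2.9), $z_k$ lies in the span of $v_1,\dots,v_k$, and

$$\lambda_{k+1}z_{k+1}(k+1)=\gamma\,(1+c_{k-1,k})\,\lambda_kz_k(k).$$

Here $c_{0,1}=0$, and $|c_{k-1,k}|\le\rho_{k-1}$ for $k\ge2$. Thus $\liminf\|z_k\|^{1/k}\ge\gamma$. For $\gamma>1$ the iterates converge superlinearly in $X$ but leave every ball of $V$.

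Finally, the exponent $\frac12$ in Theorem 3.6 is sharp. The same example shows that R-superlinear convergence in Corollary 3.5 cannot be replaced by Q-superlinear, or even Q-linear, convergence.

We use Gay's theorem [4]: for a nonsingular affine equation in $\mathbb R^n$, Broyden's method reaches the root in at most $2n$ steps, provided its matrices are nonsingular.

**Theorem 4.3.** *Let $0<\theta<\frac12$. There are Hilbert spaces $W\subset V\subset X$ with $\|z\|\le|z|^\theta\|z\|_W^{1-\theta}$, and a map $F=I+R$ with a Lipschitz continuous derivative on $V$, such that*

$$|R(z)|\le L\|z\|\,|z|,\qquad \|R(z)\|\le L\|z\|^2,\qquad \|R(z)\|_W\le L\|z\|\,\|z\|_W, \tag{4.1}$$

*and such that the following holds. There are starting points of arbitrarily small $W$-norm for which (2.1), with $B_1=F'_0=I$, satisfies $\limsup_k\|x_{k+1}\|/\|x_k\|=\infty$.*

**Proof.** Let $s=1/(1-\theta)\in(1,2)$. Let $X$ have the orthonormal basis $v_0,v_1,v_1',v_2,v_2',\dots$. Weights $\lambda_i\ge1$ will be chosen below. Let $\|\cdot\|_t$ be the Hilbert norm in which the basis is orthogonal, $\|v_i\|_t=\lambda_i^t$ for $i\ge1$, and the other basis vectors have norm one. The spaces $X,V,W$ correspond to $t=0,1,s$, and the interpolation inequality is Hölder's. Put $\Pi_i=\operatorname{span}\{v_i,v_i'\}$ and $Z_i=\mathbb Rv_0+\Pi_1+\dots+\Pi_i$.

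*Step 1: the form of $R$.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(1)=1$ and support in $[\frac12,2]$. We take $R=\sum_{i\ge1}R_i$, where

$$R_i(z)=\chi\Big(\frac{|z|}{|\zeta|}\Big)\nu_0+\sum_{l=1}^2\chi\Big(\frac{\langle z,v_i\rangle}{\langle\xi_l,v_i\rangle}\Big)\nu_l .$$

The vectors $\zeta\in Z_{i-1}\setminus\{0\}$ and $\xi_l,\nu_l\in\Pi_i$ depend on $i$. With an absolute constant $c$ they will satisfy

$$\|\nu_0\|_s\le2^{-i}|\zeta|^2,\qquad \langle\xi_l,v_i\rangle=|\xi_l|/\sqrt2>0,\qquad |\nu_l|\le c\lambda_i|\xi_l|^2\quad(l=1,2). \tag{4.2}$$

For $t\in\{0,1,s\}$ these conditions imply, with another absolute constant $c'$,

$$\|R_i(z)\|_t\le c'\big(2^{-i}|z|^2+\lambda_i^{1+t}\langle z,v_i\rangle^2\big),$$

$$\|R_i''(z)(w,w')\|_1\le c'\big(2^{-i}|w||w'|+\lambda_i^2|\langle w,v_i\rangle\langle w',v_i\rangle|\big).$$

Sum over $i$ and use the Cauchy–Schwarz inequality. It follows that $R$ and its partial sums satisfy (4.1) and have Lipschitz continuous derivatives on $V$, with absolute constants.

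Apply Theorem 2.3 with $\sigma_j=0$ and $\delta=\frac1{10}$, and reduce $\varepsilon$ so that $\omega(\|z_k\|)\le\frac1{10}$ for all $k$. By (2.2), there is then an absolute $\varepsilon_0>0$ such that, for all these maps and $\|x_1\|\le\varepsilon_0$, the method is well defined and

$$|x_{k+1}|\le|x_k|/4. \tag{4.3}$$

Fix $x_1=\varepsilon v_0$ with $0<\varepsilon\le\varepsilon_0$.

*Step 2: the induction.* Let $F_i=I+R_1+\dots+R_i$, considered on $Z_i$. Suppose that the iteration for $F_{i-1}$ terminates, and that the vectors $\zeta$ of the earlier stages are among its iterates. This is true for $F_0=I$. Let $\zeta=x_k$ be its last nonzero iterate.

Fix $s'\in(s,2)$. Write $\lambda=\lambda_i$, $\tau=\lambda^{-s'}$ and $\mu=\lambda\tau$. As $\lambda\to\infty$,

$$\mu\to0,\qquad \tau/\mu\to0,\qquad \lambda^s\tau\to0,\qquad \lambda\mu\to\infty .$$

We take $\lambda$ large, and in particular $\tau/|\zeta|\le\mu\le\frac14$. The constants in the $O$-terms below are absolute. Put

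$$a=\frac{v_i+v_i'}{\sqrt2},\qquad b=\frac{v_i-v_i'}{\sqrt2},\qquad \xi_1=\tau a,\qquad \xi_2=\mu\tau b,\qquad \xi_3=\mu^3\tau v_i' .$$

By (4.3) and the support of $\chi$, the map $R_i$ vanishes at $x_1,\dots,x_{k-1}$ and equals $\nu_0$ at $\zeta$. For the same reasons,

$$F_i\xi_l=\xi_l+\nu_l\quad(l=1,2),\qquad F_iz=z\quad\text{for }z\in\Pi_i,\ |z|\le|\xi_2|/4. \tag{4.4}$$

We choose the $\nu_l$ so that the iterates after $\zeta$ are $\xi_1,\xi_2,\xi_3$. It suffices to satisfy the step equations, since the operators are invertible once (4.2) is verified.

The operator $B_k$ for $F_{i-1}$ is the identity on $\Pi_i$ and satisfies $B_k\zeta=F_{i-1}\zeta$. Passing to $F_i$ adds $h_{k-1}^{-2}\nu_0\otimes p_{k-1}$ to it. The step from $\zeta$ therefore leads to $\xi_1$ if

$$\nu_0=-\xi_1\big/\big(1-\langle p_{k-1},\zeta\rangle/h_{k-1}^2\big).$$

For $k=1$ the denominator is read as $1$; otherwise it is at least $\frac23$ by (4.3). Thus $\|\nu_0\|_s\le\frac32\lambda^s\tau$, and the first condition in (4.2) holds for large $\lambda$.

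Put $\Delta_l=\xi_{l+1}-\xi_l$ and $f_l=F_i\xi_l$. The restrictions $D_l$ of $B_{k+l}$ to $\Pi_i$ are

$$D_1=I+\frac{f_1\otimes\xi_1}{|\zeta|^2+\tau^2},\qquad D_{l+1}=D_l+\frac{f_{l+1}\otimes\Delta_l}{|\Delta_l|^2}\quad(l=1,2).$$

The equation $D_1\Delta_1=-f_1$ is solved by

$$f_1=-\Big(1-\frac{\tau^2}{|\zeta|^2+\tau^2}\Big)^{-1}\Delta_1=\xi_1+O(\mu\tau),$$

and then $D_1=I+O(\mu^2)$. Since $\langle\Delta_1,\Delta_2\rangle=O(\mu^2\tau^2)$, the equation $D_2\Delta_2=-f_2$ is solved by

$$f_2=-\Big(1+\frac{\langle\Delta_1,\Delta_2\rangle}{|\Delta_1|^2}\Big)^{-1}D_1\Delta_2=\xi_2+O(\mu^3\tau).$$

Define $\nu_l=f_l-\xi_l$ for $l=1,2$. As $\mu\tau=\lambda|\xi_1|^2$ and $\mu^3\tau=\lambda|\xi_2|^2$, all of (4.2) holds.

By (4.4) we have $f_3=\xi_3$, and hence $D_3=I-\mu\,b\otimes a+O(\mu^2)$. The next iterate $\xi_4=\xi_3-D_3^{-1}\xi_3$ satisfies

$$\langle\xi_4,v_i\rangle=\big(-\tfrac12\mu+O(\mu^2)\big)|\xi_3| .$$

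Since $\|\xi_3\|=|\xi_3|$, we obtain for large $\lambda$

$$\|\xi_4\|/\|\xi_3\|\ge\lambda\mu/3\ge i. \tag{4.5}$$

By (4.3) and (4.4), the iteration from $\xi_3$ onward is Broyden's method for the identity map of the plane $\Pi_i$. It terminates by Gay's theorem. This completes the induction.

*Step 3: conclusion.* By (4.3), the maps $R_j$ with $j>i$ vanish at all iterates for $F_i$ that precede the last nonzero one. So the iterates for $F$ agree with those for $F_i$ up to and including that one. Hence (4.5) occurs in the iteration for $F$ for every $i$.

To obtain arbitrarily small starting points for a single map, take the orthogonal sum of the examples for $\varepsilon=\varepsilon_0/m$, $m\in\mathbb N$. The constants are independent of $m$, and an iteration started in one summand stays there. ∎

## 5. Applications

We consider equations of the form

$$\varphi\big(t,x(t),(Sx)(t)\big)=0,\qquad t\in\Omega, \tag{5.1}$$

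which may be nonlinear in $x(t)$ as well as in the nonlocal term $Sx$. Here $\Omega$ is the closure of a bounded open subset of $\mathbb R^d$, with Lebesgue measure normalized to one. The real function $\varphi(t,\xi,\eta)$ is of class $C^3$ on $\mathbb R^d\times\mathbb R\times\mathbb R^m$. We take $X=Y=L_2(\Omega)$ and $V=C(\Omega)$ with the maximum norm.

Let $\hat x\in V$ be a solution with $\varphi_\xi(t,\hat x(t),(S\hat x)(t))\ne0$ on $\Omega$. Our assumption on $S$ is the following.

**(S)** $S$ maps a neighborhood of $\hat x$ in $V$ into $V^m$ and is Fréchet differentiable there. Each $S'_x$ is compact and extends to a compact operator from $X$ to $X^m$. The map $x\mapsto S'_x$ is Lipschitz continuous from the maximum norm to both operator norms.

For example, (S) holds for $Sx=Kg(\cdot,x)$ with smooth $g$ and a weakly singular integral operator $K$. No growth condition on $g$ is needed, and $K$ need not map $L_2$ into $C(\Omega)$.

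The derivative of (5.1) contains a multiplication operator which depends on the unknown solution. To make the initial error compact, we divide the equation by $\varphi_\xi$. Put $\psi=\varphi/\varphi_\xi$ and

$$Fx=\psi(\cdot,x,Sx),\qquad J(x)=I+\psi_\eta(\cdot,x,Sx)\,S'_x .$$

In general $F$ is still nonlinear in $x(t)$, so it is subject to the obstruction described in Section 1.

**Theorem 5.1.** *Let (S) hold, and let $J(\hat x)$ be injective on $C(\Omega)$. There is $\varepsilon>0$ such that, for $x_1\in C(\Omega)$ with $\|x_1-\hat x\|\le\varepsilon$ and $B_1=J(x_1)$, Broyden's method with the $L_2$ inner product is well defined and has the following properties.*

(i) *It converges to $\hat x$ Q-superlinearly in $L_2(\Omega)$ and R-superlinearly in the maximum norm.*

(ii) *Suppose in addition that $\Omega=[0,1]$, that $\hat x$, $S\hat x$ and $x_1$ belong to $H^1$, and that the operators $S'_x:L_2\to(H^1)^m$ are uniformly bounded near $\hat x$. Then the convergence is Q-superlinear in the maximum norm.*

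**Proof.** Near $\hat x$ the map $F$ is differentiable on $V$, with

$$F'_xz=\psi_\xi z+\psi_\eta S'_xz .$$

Both $F'_x$ and $J(x)$ are Lipschitz continuous in $x$ from the maximum norm to the operator norms on $V$ and on $X$. Along the solution, $\psi_\xi=1-\varphi\varphi_{\xi\xi}/\varphi_\xi^2=1$. Hence $A:=F'_{\hat x}=J(\hat x)$.

By the Fredholm alternative $A$ is invertible on $V$. Its range in $X$ is then dense, so it is invertible on $X$ as well. Integrating $F'_{\hat x+\tau z}-A$ over $\tau\in[0,1]$ gives

$$|R(z)|\le L\|z\|\,|z|,\qquad \|R(z)\|\le L\|z\|^2 .$$

On both spaces, $B_1-A$ is compact and has norm $O(\|z_1\|)$. Moreover,

$$\Phi(z)=B_1^{-1}\big((B_1-A)z-AR(z)\big).$$

So there is $r>0$ such that, for all $\|z_1\|\le r$, assumptions (A) and (B) hold with $\omega(t)=Lt$, $\gamma=\frac12$ and $\Gamma=0$, and $|E_1|\le\frac1{40}$.

Theorem 2.3 with $\sigma_j=\frac1{40}$, $\delta=\frac12$ and $\kappa=\frac45$ yields an $\varepsilon$ independent of $x_1$. Theorem 3.1 gives the rate in $L_2$. The operator $T=B_1^{-1}(B_1-A)$ is compact on $V$, so Lemma 3.4 and Theorem 3.3 complete the proof of (i).

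For (ii) take $W=H^1(0,1)$ with $\|z\|_W=|z|+|z'|$. Then

$$\|z\|^2\le2|z|\,\|z\|_W, \tag{5.2}$$

which is the interpolation inequality with $\theta=\frac12$. We may take $r$ so small that the bound on $S'_x$ holds on $\hat x+U$. Integrating it gives $\|S(\hat x+z)-S\hat x\|_W\le c|z|$. Consequently $B_1-I$ and $A-I$ are bounded from $X$ to $W$, and $E_1$ maps $X$ compactly into $V$.

It remains to prove (3.2) with $\gamma'<1$. For $z\in U\cap W$ write

$$\Phi(z)=\big(z-F(\hat x+z)\big)+(B_1-I)B_1^{-1}F(\hat x+z).$$

The second term has $W$-norm $O(|z|)$, and the first has $L_2$-norm $O(|z|)$. Let $P=(t,\hat x+z,S(\hat x+z))$ and $\hat P=(t,\hat x,S\hat x)$. Since $\psi(\hat P)=0$, the chain rule gives

$$\big(F(\hat x+z)-z\big)'=\big(\nabla\psi(P)-\nabla\psi(\hat P)\big)\cdot\hat P'+\big(\psi_\xi(P)-1\big)z'+\psi_\eta(P)\big(S(\hat x+z)-S\hat x\big)' .$$

Hence $\Phi(z)\in W$ and

$$\|\Phi(z)\|_W\le c\big(\|z\|+\|z\|\,\|z\|_W+|z|\big).$$

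By (5.2), $c\|z\|\le\frac14\|z\|_W+c'|z|$. Thus (3.2) holds with $\gamma'=\frac12$ as soon as $c\|z\|\le\frac14$, and Theorem 3.6 applies. ∎

**Remark 5.2.** Consider the problem of minimizing $\int_0^1f_0(t,y,x)\,dt$ subject to $y'=f(t,y,x)$ and $y(0)=y_0$, with smooth data and a scalar control $x$. Let $Sx$ consist of the state and the adjoint state. The stationarity condition has the form (5.1), where $\varphi$ is the derivative of the Hamiltonian with respect to the control. The strict Legendre condition gives $\varphi_\xi\ne0$.

The function $S'_xz$ is obtained from the linearized state and adjoint equations. Their coefficients depend Lipschitz continuously on $x$ in the maximum norm. By Gronwall's inequality, $x\mapsto S'_x$ is locally Lipschitz continuous into $B(L_2,(H^1)^m)$, which implies (S) and the bound required in (ii).

Hence both parts of Theorem 5.1 apply at a stationary control $\hat x\in H^1$ which satisfies the strict Legendre condition and for which $J(\hat x)$ is injective, provided that $x_1\in H^1$ is uniformly close to $\hat x$. The Hamiltonian need not be quadratic in the control. This application uses Theorem 3.6 at the limiting exponent $\theta=\frac12$.
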